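\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\R}{\mathbf{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\td}{\widetilde D}
\newcommand{\ua}{\underline{a}}

\title{Supremum of Random Dirichlet Polynomials\\ by Linearization of the Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of Weber's upper bound for the expected supremum over $t\in\R$ of $|\sum_{n=1}^N\e_nd(n)n^{-\s-it}|$. Here the $\e_n$ are independent Rademacher variables, $0\le\s<1/2$, and $d$ is a non-negative sub-multiplicative function with $d(p^k)\le C_1\lambda^k$ on prime powers, for some $\lambda<\sqrt2$. One application of the contraction inequality, which we prove, makes the polynomial linear in the phases. No Gaussian process is used. The argument also removes one of Weber's hypotheses and the iterated logarithms from his bound.
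\end{abstract}

\section{Introduction}

Throughout, $\e_1,\e_2,\ldots$ are independent random variables taking the values $\pm1$ with probability $1/2$. Given weights $d(n)\ge0$ and an integer $N\ge2$, we are interested in the size, on a vertical line $s=\s+it$, of
\[
\DD(s)=\sum_{n=1}^N\e_nd(n)n^{-s}.
\]
When $d\equiv1$ and $0\le\s<1/2$, the expected supremum has order $N^{1-\s}/\log N$, by work of Hal\'asz and Queff\'elec (see \cite{Q}). Lifshits and Weber treated sums over integers without large prime factors in \cite{LW1}, and weights of moderate growth in \cite{LW2}. Weber \cite{W} then considered \emph{sub-multiplicative} weights, meaning that $d(nm)\le d(n)d(m)$ whenever $(n,m)=1$.

His result involves two characteristics of $d$. The first measures its mean square:
\[
D_2(x)=\sum_{m\le x}d(m)^2,\qquad \td_2(N)^2=\max_{1\le m\le N}\frac{D_2(m)}{m}.
\]
The second records which primes occur. Write $p_1<p_2<\ldots$ for the primes and $\pi(N)$ for their counting function. Then $\tau_d$ is the largest $j$ such that $p_j$ divides some $n\le N$ with $d(n)\ne0$. If there is no such $j$, we put $\tau_d=1$. The weights are subject to the conditions
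\begin{align}
d(p^k)&\le C_1\lambda^k &&(p\text{ prime},\ k\ge1),\label{growth}\\
d(n)&\le C_0\,d(n/p) &&(p\text{ prime},\ p\mid n),\label{ratio}
\end{align}
where $C_0,C_1>0$ and $0<\lambda<\sqrt2$.

\begin{thm}[Weber {\cite[Theorem 2]{W}}]\label{tW}
Suppose that $d$ is non-negative, sub-multiplicative, and satisfies \eqref{growth} and \eqref{ratio}. For $0\le\s<1/2$ and $N\ge2$,
\[
\E\sup_{t\in\R}|\DD(\s+it)|\le C_{\s,d}\,\td_2(N)\,B,
\]
where $C_{\s,d}$ depends only on $\s$ and $d$, and
\[
B=\begin{cases}
\dfrac{N^{1/2-\s}\tau_d^{1/2}}{(\log N)^{1/2}}
&\text{if }\big(\frac{N\log\log N}{\log N}\big)^{1/2}\le\tau_d\le\pi(N),\\[3ex]
\dfrac{N^{3/4-\s}(\log\log N)^{1/4}}{(\log N)^{3/4}}
&\text{if }\big(\frac{N}{(\log N)\log\log N}\big)^{1/2}\le\tau_d\le\big(\frac{N\log\log N}{\log N}\big)^{1/2},\\[3ex]
N^{1/2-\s}\Big(\dfrac{\tau_d\log\log\tau_d}{\log\tau_d}\Big)^{1/2}
&\text{if }1\le\tau_d\le\big(\frac{N}{(\log N)\log\log N}\big)^{1/2}.
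\end{cases}
\]
\end{thm}

So that $B$ is always defined, $\log x$ and $\log\log x$ are read in this formula as $\log3$ and $\log\log3$ when $x$ is $1$ or $2$.

The proof in \cite{W} follows the plan of \cite{LW1,LW2}. The polynomial is cut in two according to the largest prime factor of $n$, and the signs are replaced by Gaussian variables. Each part is compared with its own auxiliary process through Slepian's lemma. Optimizing the position of the cut then produces the three ranges.

The purpose of this note is to show that none of these steps is needed. We obtain Theorem \ref{tW} from the following single estimate, which does not require \eqref{ratio}.

\begin{thm}\label{tmain}
Suppose that $d$ is non-negative, sub-multiplicative, and satisfies \eqref{growth} with $0<\lambda<\sqrt2$. For $0\le\s<1/2$ and $N\ge2$,
\[
\E\sup_{t\in\R}|\DD(\s+it)|\le C\,\td_2(N)\,N^{1/2-\s}\Big(\frac{\tau_d}{\log2\tau_d}\Big)^{1/2},
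\]
where $C$ depends only on $\s$, $C_1$ and $\lambda$.
\end{thm}

This bound has the same order as Weber's in the first range and is at least as good in the second. In the third it saves the factor $(\log\log\tau_d)^{1/2}$.

It comes from an inequality valid for arbitrary real coefficients. For $j\ge1$, let $a_j(n)$ be the exponent of $p_j$ in $n$. It is convenient to add $a_0(n)=1$.

\begin{prop}\label{plin}
For all real numbers $c_1,\ldots,c_N$,
\begin{equation}\label{lin}
\E\sup_{t\in\R}\Big|\sum_{n=1}^N\e_nc_nn^{-it}\Big|
\le\pi\sum_{j\ge0}\Big(\sum_{n=1}^Na_j(n)^2c_n^2\Big)^{1/2}.
\end{equation}
\end{prop}

Let us return to two families of weights discussed in \cite{W}.

\medskip
\noindent{\it Example 1.} Weber remarks that his decomposition is probably unsuited to multiplicative functions which are only assumed to obey a Wirsing type bound $d(p^k)\le C_1\lambda^k$. Theorem \ref{tmain} covers all non-negative ones with $\lambda<\sqrt2$. For instance, the indicator function of the squares satisfies \eqref{growth} but not \eqref{ratio}.

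\medskip
\noindent{\it Example 2.} Consider the unweighted sums over the integers prime to a given $K$, or over the set $\mathcal E_\tau$ of integers $2\le n\le N$ having no prime factor larger than $p_\tau$.

\begin{cor}\label{cor}
Let $0\le\s<1/2$ and $N\ge2$.

\smallskip\noindent
{\rm a)} For every positive integer $K$,
\[
\E\sup_{t\in\R}\Big|\sum_{\substack{2\le n\le N\\(n,K)=1}}\frac{\e_n}{n^{\s+it}}\Big|
\le C_\s N^{1/2-\s}\sum_{\substack{p\le N\\p\nmid K}}\frac1{\sqrt p}.
\]
{\rm b)} If $\delta>0$ and $N^\delta\le\tau\le\pi(N)$, then
\[
c_{\s,\delta}\,N^{1/2-\s}\Big(\frac\tau{\log\tau}\Big)^{1/2}
\le\E\sup_{t\in\R}\Big|\sum_{n\in\mathcal E_\tau}\frac{\e_n}{n^{\s+it}}\Big|
\le C_\s N^{1/2-\s}\Big(\frac\tau{\log\tau}\Big)^{1/2}.
\]
The constants are positive and depend only on the indicated parameters.
\end{cor}

Part a) is the bound of \cite[Theorem 5]{W} without its factor $\max(1,\sum1/p)^{1/2}$. The lower bound in b) is due to Lifshits and Weber \cite{LW1}. It shows that Theorem \ref{tmain} gives the right order for these sums when $\tau\ge N^\delta$.

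\section{Proof of Theorem \ref{tmain}.}

Following Bohr \cite{B}, we regard the angles $t\log p_j$ as free variables. Only the trivial half of this reduction is used, so Kronecker's theorem is not required. We then replace the cosine of each phase by the phase itself. What remains is a random linear form on a cube, whose maximum is explicit.

The replacement is justified by the contraction inequality of Ledoux and Talagrand \cite[Theorem 4.12]{LT}. The version below and its proof are known; see \cite{MZ} and \cite[Lemma 26.9]{SB}. Using it to pass to a class of linear functions is a standard device in learning theory \cite[Chapter 26]{SB}, although we know of no earlier application to Dirichlet polynomials. The papers \cite{LW1,LW2,W} also exploit the Lipschitz dependence on the phases, but in order to estimate an $L^2$-metric. Apart from Chebyshev's estimate for $p_j$, everything we need is proved here.

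\begin{lem}\label{contr}
Let $f_n,g_n$, $1\le n\le N$, be bounded real functions on a non-empty set $T$, with $|f_n(z)-f_n(w)|\le|g_n(z)-g_n(w)|$ for all $n$ and all $z,w\in T$. Then
\[
\E\sup_{z\in T}\sum_{n=1}^N\e_nf_n(z)\le\E\sup_{z\in T}\sum_{n=1}^N\e_ng_n(z).
\]
\end{lem}

\begin{proof}
For bounded real functions $h,f$ on $T$,
\begin{align*}
\sup_T(h+f)+\sup_T(h-f)&=\sup_{z,w\in T}\big\{h(z)+h(w)+f(z)-f(w)\big\}\\
&=\sup_{z,w\in T}\big\{h(z)+h(w)+|f(z)-f(w)|\big\},
\end{align*}
because $z$ and $w$ may be exchanged. Hence
\[
\E\sup_T(h+\e_kf_k)\le\E\sup_T(h+\e_kg_k)
\]
for every $k$ and every fixed bounded $h$. Apply this conditionally on $(\e_n)_{n\ne k}$, with $h=\sum_{n<k}\e_ng_n+\sum_{n>k}\e_nf_n$. Taking $k=1,\ldots,N$ in turn replaces each $f_k$ by $g_k$, and the expected supremum never decreases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plin}]
Let $r$ be the number of primes up to $N$, and let $T=[-\pi,\pi]^{r+1}$. For $z=(z_0,\ldots,z_r)\in T$ write $\langle\ua(n),z\rangle=\sum_{j=0}^ra_j(n)z_j$.

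Fix $t$ and the signs. For $1\le j\le r$, choose $z_j\in[-\pi,\pi]$ with $e^{iz_j}=p_j^{-it}$. Choose $z_0\in[-\pi,\pi]$ so that $e^{iz_0}\sum_n\e_nc_nn^{-it}$ is real and non-negative. Since $e^{iz_0}n^{-it}=e^{i\langle\ua(n),z\rangle}$, taking real parts gives
\[
\Big|\sum_{n=1}^N\e_nc_nn^{-it}\Big|=\sum_{n=1}^N\e_nc_n\cos\langle\ua(n),z\rangle.
\]
As $|\cos x-\cos y|\le|x-y|$, Lemma \ref{contr} applies to $f_n(z)=c_n\cos\langle\ua(n),z\rangle$ and $g_n(z)=c_n\langle\ua(n),z\rangle$. Therefore
\begin{align*}
\E\sup_{t\in\R}\Big|\sum_{n=1}^N\e_nc_nn^{-it}\Big|
&\le\E\sup_{z\in T}\sum_{n=1}^N\e_nc_n\cos\langle\ua(n),z\rangle\\
&\le\E\sup_{z\in T}\sum_{j=0}^rz_j\sum_{n=1}^N\e_nc_na_j(n)
=\pi\sum_{j=0}^r\E\Big|\sum_{n=1}^N\e_nc_na_j(n)\Big|.
\end{align*}
Finally $\E|\sum_n\e_nb_n|\le(\sum_nb_n^2)^{1/2}$ for real $b_n$, by the Cauchy--Schwarz inequality and the orthonormality of the $\e_n$.
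\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
Put
\[
\tau=\tau_d,\qquad c_n=\frac{d(n)}{n^\s},\qquad V=\frac{\td_2(N)N^{1/2-\s}}{(1-2\s)^{1/2}}.
\]
We estimate the terms of \eqref{lin}. This is the computation made for the square terms in \cite[Section 2]{W}. Since $D_2(u)\le\td_2(N)^2u$ for $1\le u\le N$, partial summation gives, for $1\le x\le N$,
\begin{equation}\label{abel}
\sum_{m\le x}c_m^2=\frac{D_2(x)}{x^{2\s}}+2\s\int_1^x\frac{D_2(u)}{u^{1+2\s}}\,du
\le V^2\Big(\frac xN\Big)^{1-2\s}.
\end{equation}
The resulting bound also holds for $0<x<1$, when the sum is empty.

By \eqref{abel}, the term $j=0$ of the sum in \eqref{lin} is at most $V$. The terms $j>\tau$ vanish by the definition of $\tau_d$. For $1\le j\le\tau$, write each multiple of $p_j$ as $n=p_j^km$ with $k\ge1$ and $p_j\nmid m$. Sub-multiplicativity and \eqref{growth} give $c_n\le C_1\lambda^kp_j^{-k\s}c_m$. Using \eqref{abel}, and then $p_j^k\ge2^{k-1}p_j$, we get
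\begin{equation}\label{square}
\sum_{n=1}^Na_j(n)^2c_n^2
\le C_1^2\sum_{k\ge1}\frac{k^2\lambda^{2k}}{p_j^{2k\s}}\sum_{m\le N/p_j^k}c_m^2
\le C_1^2V^2\sum_{k\ge1}\frac{k^2\lambda^{2k}}{p_j^k}
\le\frac{A^2V^2}{p_j}.
\end{equation}
Here $A=C_1\big(2\sum_{k\ge1}k^2(\lambda^2/2)^k\big)^{1/2}$, which is finite because $\lambda<\sqrt2$. Proposition \ref{plin} now yields
\begin{equation}\label{final}
\E\sup_{t\in\R}|\DD(\s+it)|\le\pi V\Big(1+A\sum_{j=1}^\tau p_j^{-1/2}\Big).
\end{equation}

Chebyshev's estimate \cite[Theorem 9]{HW} gives $p_j\ge c\,j\log2j$ for all $j\ge1$, with an absolute constant $c>0$. Also $\log2j\ge\frac12\log2\tau$ when $j>\sqrt\tau$. Thus, with absolute implied constants,
\begin{equation}\label{cheb}
1+\sum_{j=1}^\tau p_j^{-1/2}
\ll\sum_{j\le\sqrt\tau}j^{-1/2}+\frac1{(\log2\tau)^{1/2}}\sum_{j\le\tau}j^{-1/2}
\ll\Big(\frac\tau{\log2\tau}\Big)^{1/2}.
\end{equation}
Inserting \eqref{cheb} in \eqref{final} proves the theorem.
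\end{proof}

\section{Proof of Theorem \ref{tW}.}

Write $\tau=\tau_d$. By Theorem \ref{tmain}, it is enough to check that $N^{1/2-\s}(\tau/\log2\tau)^{1/2}\ll B$, with an absolute constant. In the first two ranges we have $\tau\ge N^{1/3}$ once $N$ exceeds an absolute constant. Since always $\log2\tau\ge\log2$, it follows that $\log2\tau\gg\log N$ throughout these two ranges.

\medskip
\noindent{\bf Case 1.} In the first range this gives $\tau/\log2\tau\ll\tau/\log N$.

\medskip
\noindent{\bf Case 2.} In the second range, the upper limit on $\tau$ gives
\[
\frac\tau{\log2\tau}\ll\frac{\tau}{\log N}\le\frac{N^{1/2}(\log\log N)^{1/2}}{(\log N)^{3/2}}.
\]

\noindent{\bf Case 3.} In the third range, with the convention adopted for $B$, we have $\log\log\tau\ge\log\log3>0$ and $\log\tau\le2\log2\tau$. Hence $\tau/\log2\tau\ll\tau\log\log\tau/\log\tau$.

\medskip
In each case, taking square roots and multiplying by $N^{1/2-\s}$ gives the required inequality. \qed

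\section{Proof of Corollary \ref{cor}.}

a) Apply \eqref{lin} with $c_n=n^{-\s}$ if $n\ge2$ and $(n,K)=1$, and $c_n=0$ otherwise. For $n\ge2$ we have $a_0(n)\le\sum_{j\ge1}a_j(n)$. By Minkowski's inequality, the term $j=0$ is therefore at most the sum of the others. A term with $j\ge1$ vanishes if $p_j\mid K$ or $p_j>N$. Otherwise it is at most $C_\s N^{1/2-\s}p_j^{-1/2}$, by \eqref{square} for the weight $d\equiv1$.

\smallskip\noindent
b) For the upper bound, take $K=\prod_{\tau<j\le\pi(N)}p_j$ in a) and use \eqref{cheb}. The lower bound is \cite[Theorem 1.1 b)]{LW1}, in the form given for $\tau\ge N^\delta$ in the discussion of sharpness that follows that theorem. \qed

\end{document}
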